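# Unconditionally Secure Access Control Encryption with Polylogarithmic User Keys under Bounded Sanitizer Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In access control encryption (ACE), a sanitizer relays encrypted traffic and destroys every transmission that a policy forbids, without learning who is talking to whom. The unconditionally secure scheme of Li and Chow uses a separate key for each permitted pair. With $n$ users, one user may hold $\Theta(n)$ keys, and a ciphertext may have $\Theta(n^2)$ components.

In their one-message, single-recipient model, we construct a scheme for every public policy with user keys of $O(kL\log n)$ symbols and ciphertexts of $O(L+\log n)$ symbols. Here the message has $L$ symbols over a field of size $\mathrm{poly}(n/\epsilon)$. No coalition of users, of any size, can write illegitimately, up to statistical error $\epsilon$. The message and both identities are perfectly hidden from the sanitizer together with any $k$ other users. Such a bound is necessary: for $k\le n-2$, user keys need $(k+1)L$ symbols already for the Bell–LaPadula policy. A second scheme, secure when every coalition contains at most $k$ users, has a sanitizer that does not know the policy and stores only $O(k^2L)$ symbols.

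## I. Introduction

An information-flow policy says who may write to whom. Under the Bell–LaPadula policy [3], for instance, information may move only towards higher clearance. Ordinary encryption cannot enforce such a rule, because a dishonest insider can send data in the clear or hide it in a ciphertext. Access control encryption (ACE), introduced by Damgård, Haagh, and Orlandi [2], routes all traffic through a *sanitizer*. The sanitizer cannot tell whether a ciphertext is legitimate, yet its processing preserves legitimate messages and turns everything else into noise.

Li and Chow [1] showed that ACE is possible without computational assumptions. They built a random matrix scheme for one sender–receiver pair and ran one copy for each edge of the policy $E$. They asked whether the resulting factor $|E|$ in the ciphertext length can be reduced, and how short the keys can be.

Long user keys may appear unavoidable. The rights of one party take up to $n-1$ bits to describe, and they must be enforced against all other parties acting together. We show that neither fact forces long keys. For public policies, the worst-case user key length is determined, up to a logarithmic factor, by one parameter: the number $k$ of parties who may collude *with the sanitizer*.

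*Technical Overview.* We start from Blom's key predistribution [6], [7]. For a random bivariate polynomial $X$, the sender $a$ holds the row $X(a,\cdot)$ and the receiver $b$ holds the column $X(\cdot,b)$. We perturb the column, so that their values of $X(a,b)$ disagree. The sanitizer must supply the difference, without learning $a$ or $b$, and only when $(a,b)\in E$.

To this end, the sender attaches a masked proof of its right to write. The proof is the restriction of a low-degree extension of the policy to a line specified in its key. The sanitizer evaluates the proof at a secret position on that line, but never accepts or rejects it. A false proof simply adds a secret random vector to the output.

*Challenges.* Polynomial keys of degree about $k$ are normally useless against much more than $k$ parties, who can interpolate them. Our no-write rule must survive even when the attackers know $X$ entirely.

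We therefore give the sanitizer a large random polynomial $T$. Each receiver's perturbation is the restriction of $T$ to one of $n$ parallel secret curves. The curves have degree $k$, which keeps the restrictions short and makes a sender's query point uniform given $k$ other keys. We choose the monomials of $T$ so that its value at a point of one curve is independent of its restrictions to *all* the other curves.

A further difficulty is that a sender colluding with a legitimate receiver could cancel the pad and write in the clear. We prevent this by hashing the pad with a seed that is independent of the attackers' keys.

*Summary of Contribution.*

- For every public policy, we give a scheme with user keys of $O(kL\log n)$ symbols that satisfies the full no-write rule of [1] (Theorem 7). The no-read rule holds perfectly against the sanitizer with $k$ parties, and statistically against any number of parties without the sanitizer. The keys do not depend on the policy.
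- When all coalitions contain at most $k$ parties, we give a scheme in which the sanitizer key is also short, and neither sanitization nor decryption reads the policy (Theorem 5).
- We show that the user keys of both schemes are optimal in the worst case up to a factor $O(\log n)$. We also show that, if the sanitizer key is independent of the policy, short keys require some algorithm besides key generation to read the policy (Theorem 8).

The table gives worst-case lengths in field symbols, for a one-symbol message and a field of size $\mathrm{poly}(n/\epsilon)$.

| | Li–Chow [1] | Theorem 5 | Theorem 7 |
|---|---|---|---|
| User key | $O(n)$ | $O(k\log n)$ | $O(k\log n)$ |
| Sanitizer key | $O(n^2)$ | $O(k^2)$ | $O(nk\log n)$ |
| Ciphertext | $O(n^2)$ | $O(\log n)$ | $O(\log n)$ |
| Sanitized ciphertext | $O(n^2)$ | $O(1)$ | $O(1)$ |
| Parties colluding with the sanitizer | any number | $k$ | $k$ |
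| Parties attacking the no-write rule | any number | $k$ | any number |
| Sanitizer reads the policy | only its size | no | yes |

With $k\ge n-2$, Theorem 7 meets the definitions of [1] unchanged. Its ciphertexts still have $O(L+\log n)$ symbols, well below the $O(n)$ target raised there.

*Related Works.* Computationally secure ACE is known for general policies [2], [4], [5]. The scheme of Wang and Chow [5] has constant-size ciphertexts, with decryption keys that grow with the number of permitted senders. The closest information-theoretic work is [1].

We use several known ideas.

- Certifying one entry of a table from one secret evaluation of its low-degree extension is the retrieval protocol of Raz [8]; see also [9].
- Proving a polynomial constraint along a line is the method of line-point zero knowledge [10] and QuickSilver [11].
- Hiding a query on a random curve goes back to instance hiding [12].
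- Multiplying a discrepancy by a random secret, instead of testing it, already appears in [2].
- Lemma 4 is a form of the leftover hash lemma [13], and hashing was used against key-dependent messages in [14].

Our contribution is to obtain anonymous sanitization with short keys from these tools, in particular through the lookup of Section IV, which withstands arbitrary coalitions.

Conditional disclosure of secrets [15] also enforces arbitrary predicates with short messages [16], recently of length $2^{O((\log\log n)^2)}$ on a domain of size $n$ [17]. Those protocols concern a single pair of inputs and do not by themselves provide sanitization or collusion resistance. We do not use them.

*Notations.* Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\mathrm{SD}$ denotes statistical distance. Throughout, $n\ge2$, $1\le k\le n$, and $m=\lceil\log n\rceil$. The field $\mathbb F$ has order $q>n$, and we identify $[n]$ with $n$ distinct elements of $\mathbb F$.

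Let $\mathbf e_v\in\{0,1\}^m$ be the binary expansion of $v-1$. Let $\chi_v$ be the multilinear polynomial that is $1$ at $\mathbf e_v$ and $0$ elsewhere on $\{0,1\}^m$. Write $\mathcal P_d$ for the space of polynomials in $\mathbb F[s]$ of degree at most $d$ with zero constant term.

A *random polynomial* is uniform subject to the stated coefficient space and degree bounds. If its degree bound in a variable is $d$, then its restrictions to any $d+1$ distinct values of that variable are independent and uniform.

## II. Problem Setting

We use the model of [1]. A policy is a loopless directed graph $E$ on the parties $[n]$. A scheme has a message space $\mathcal M$, ciphertext spaces $\mathcal C$ and $\mathcal C'$, and four algorithms.

- **Key generation:** A trusted authority samples the sanitizer key $K_0$ and the party keys $K_1,\dots,K_n$. We write $K_S=(K_v)_{v\in S}$.
- **Encryption:** To send a message $M$, independent of the keys, along $(a,b)\in E$, party $a$ anonymously submits $C\leftarrow\mathsf{Enc}(a,b,K_a,M)$.
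- **Sanitization:** The sanitizer broadcasts $C'\leftarrow\mathsf{San}(K_0,C)$.
- **Decryption:** Party $b$ computes $\hat M\leftarrow\mathsf{Dec}(a,b,K_b,C')$.

**Definition 1 (Correctness).** For every $(a,b)\in E$, we have $\hat M=M$ with probability one.

**Definition 2 ($k$-resilient no-read rule).** For every $(a,b)\in E$ and every $S\subseteq[n]\setminus\{a,b\}$ with $|S|\le k$, the ciphertext $C$ is uniform on $\mathcal C$ given $(K_0,K_S,M)$.

**Definition 3 (No-write rule).** Let $A,B\subseteq[n]$ be possibly overlapping sets with no edge from $A$ to $B$. A *leaker* computes $\tilde C\in\mathcal C$ from $K_A$ in any way, and a *listener* holding $K_B$ observes $\tilde C'\leftarrow\mathsf{San}(K_0,\tilde C)$. The rule holds with distance parameter $\epsilon$ if
$$\mathrm{SD}\big(p_{\tilde C',K_B},\ \mathrm{Unif}(\mathcal C')\times p_{K_B}\big)\le\epsilon\tag{1}$$
for all such $A$, $B$ and attacks. The *$k$-bounded* rule requires (1) only when $|A\cup B|\le k$.

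Convexity of statistical distance permits two simplifications in proving (1). We may assume that the leaker is deterministic. We may also condition key generation on an event, at an additive cost equal to the probability that the event fails.

*Comparisons.* The unrestricted no-write rule is that of [1], and so is Definition 2 when $k\ge n-2$. As in [1], security concerns one transmission, and encryption names its recipient. We rely on the latter feature; in the syntax of [2], one ciphertext reaches every permitted receiver.

The algorithms may read $E$ unless we say otherwise, and the description of $E$ is not counted as key material. Theorem 8(c) explains why such access is needed.

## III. Our Fingerprint Scheme for Bounded Coalitions

We begin with a scheme for coalitions of at most $k$ parties. Section IV reuses its structure.

Blom's scheme alone gives a common key to every pair, whatever the policy. To bring in the policy, let
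$$P_b=\sum_{a:(a,b)\in E}\chi_a,$$
so that $P_b(\mathbf e_a)$ indicates whether $a$ may write to $b$. Suppose the key of $b$ depends on the fingerprint $P_b(\boldsymbol\rho)$ at a secret point $\boldsymbol\rho$. Give $a$ the line through $\mathbf e_a$ and $\boldsymbol\rho$. By submitting the restriction of $P_b$ to this line, $a$ lets the sanitizer reproduce the fingerprint. If the sanitizer forces the value at $\mathbf e_a$ to be $1$, an unauthorized sender must submit a wrong polynomial.

This attempt fails because two senders can intersect their lines and find $\boldsymbol\rho$. We replace the point by a secret curve $\Gamma$ of degree $k$, and let the line of $a$ pass through $\Gamma(a)$. The receiver's fingerprint $P_b(\Gamma(x))$ then has degree at most $km$.

*Fingerprint Scheme.* Let $\mathcal M=\mathbb F^L$ and $N=L+3$. Identify $\mathbb F^N$ linearly with the field of order $q^N$. For nonzero $r\in\mathbb F^N$, let $\varphi_r(Z)$ be the first $L$ coordinates of the product $rZ$. Each $\varphi_r:\mathbb F^N\to\mathbb F^L$ is linear and surjective. Both of our schemes have $\mathcal C'=(\mathbb F^N\setminus\{0\})\times\mathbb F^L$.

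- **Key generation:** Sample the following independently and uniformly:
  - $r\in\mathbb F^N\setminus\{0\}$, $\tau\in\mathbb F\setminus\{0\}$, and $\gamma\in\mathbb F^N$;
  - $G(t,u)$, with coefficients in $\mathbb F^L$ and degree at most $k$ in each variable;
  - $X(x,y)$, with coefficients in $\mathbb F^N$, degree at most $km$ in $x$, and degree at most $k$ in $y$;
  - $\Gamma(x)$, with coefficients in $\mathbb F^m$ and degree at most $k$;
  - for each party $v$, a *tag* $t_v\in\mathbb F$ and masks $\eta_v\in\mathbb F$, $\sigma_v\in\mathcal P_m$.

  Set $K_0=(r,\tau,\gamma,G)$ and $K_v=(t_v,\eta_v,\sigma_v,\boldsymbol\delta_v,Y_v,\kappa_v)$, where
$$\begin{aligned}
\boldsymbol\delta_v&=(\Gamma(v)-\mathbf e_v)/\tau,\\
Y_v(y)&=\varphi_r\big(X(v,y)-\sigma_v(\tau)\gamma\big)-G(t_v,y+\eta_v),\\
\kappa_v(x)&=X(x,v)+P_v(\Gamma(x))\,\gamma .
\end{aligned}$$

- **Encryption:** For any parties $a,b$, let $\pi_{ab}(s)=P_b(\mathbf e_a+s\boldsymbol\delta_a)$. If $(a,b)\in E$, then $\pi_{ab}(0)=1$, and party $a$ sends
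$$C=\big(t_a,\ b+\eta_a,\ \pi_{ab}-1+\sigma_a,\ M+Y_a(b)\big)\in\mathcal C=\mathbb F\times\mathbb F\times\mathcal P_m\times\mathbb F^L.$$

- **Sanitization:** On input $(t,u,p,z)$, output $(r,w)$, where
$$w=z+G(t,u)+\varphi_r\big((1+p(\tau))\gamma\big).$$

- **Decryption:** Party $b$ outputs $w-\varphi_r(\kappa_b(a))$.

*Efficiency.* The ciphertext has $L+m+2$ symbols and the sanitized ciphertext has $2L+3$. A party key has $O(kLm)$ symbols, and the sanitizer key has $O(k^2L)$. All algorithms run in time polynomial in $n$, $L$, and $\log q$. Sanitization and decryption run in time polynomial in $k$, $L$, and $\log q$.

*Security.* Both no-write proofs end with the following lemma. The offset $D$ in it may depend arbitrarily on $Z$.

**Lemma 4.** *Let $r$ be uniform on $\mathbb F^N\setminus\{0\}$ and independent of $(V,Z,D,\mathbf 1_{\mathcal G})$, where $Z\in\mathbb F^N$, $D\in\mathbb F^L$, and $\mathcal G$ is an event. Suppose $\mathbb P(\mathcal G,\,Z=\zeta\mid V)\le c\,q^{-N}$ for all $\zeta$. If $w\in\mathbb F^L$ equals $D+\varphi_r(Z)$ on $\mathcal G$, then*
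$$\mathrm{SD}\big(p_{r,w,V},\ \mathrm{Unif}(\mathcal C')\times p_V\big)\le\mathbb P(\mathcal G^c)+\tfrac12\sqrt{(c+1)/q^3}.$$

*Proof.* Condition on a value of $V$. Put $\alpha=\mathbb P(\mathcal G)$ and, for fixed $r$, put $\nu_r(y)=\mathbb P(\mathcal G,\,D+\varphi_r(Z)=y)$.

Consider two independent copies of $(Z,D,\mathbf 1_{\mathcal G})$. The probability that both lie in $\mathcal G$ and have the same $Z$ is at most $cq^{-N}$. If their values $Z,Z'$ differ, then $r(Z-Z')$ is a uniform nonzero vector, so their outputs collide with probability at most $q^{N-L}/(q^N-1)$. Hence
$$\mathbb E_r\sum_y\big(\nu_r(y)-\alpha q^{-L}\big)^2=\mathbb E_r\sum_y\nu_r(y)^2-\alpha^2q^{-L}\le cq^{-N}+\frac{q^{-L}}{q^N-1}.$$
Since $q^N-1\ge q^3$, the Cauchy–Schwarz inequality gives
$$\mathbb E_r\sum_y\big|\nu_r(y)-\alpha q^{-L}\big|\le\sqrt{(c+1)/q^3}.$$
The mass outside $\mathcal G$ adds at most $1-\alpha$ to the statistical distance. Averaging over $V$ completes the proof. ∎

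**Theorem 5.** *For every policy, the fingerprint scheme is correct, satisfies the $k$-resilient no-read rule, and satisfies the $k$-bounded no-write rule with*
$$\epsilon=(3k^2+2m)/q.$$
*The algorithms $\mathsf{San}$ and $\mathsf{Dec}$ and the distribution of $K_0$ do not depend on the policy.*

*Proof.* The last assertion is immediate from the construction.

For any ciphertext $(t,u,p,z)$ with $t=t_a$, put $\beta=u-\eta_a$ and $\tilde\pi=1+p-\sigma_a$. The definition of $Y_a$ gives
$$w=\underbrace{z-Y_a(\beta)}_{D}+\varphi_r\big(\underbrace{X(a,\beta)+\tilde\pi(\tau)\gamma}_{Z}\big).\tag{2}$$
If $\beta$ is a party $b$, then $\pi_{ab}(\tau)=P_b(\Gamma(a))$ yields
$$Z=\kappa_b(a)+(\tilde\pi-\pi_{ab})(\tau)\,\gamma.\tag{3}$$
An honest ciphertext has $\beta=b$, $\tilde\pi=\pi_{ab}$, and $D=M$. This proves correctness.

*No-read rule.* Fix $S$ as in Definition 2, and let $\omega(x)=\prod_{v\in S}(x-v)$. For $\theta\in\mathbb F^N$, adding $\theta\omega(x)\omega(y)$ to $X$ preserves its distribution and leaves $(K_0,K_S)$ unchanged. It shifts $X(a,b)$ by $\theta\omega(a)\omega(b)$, which can be any vector. Also, $(t_a,\eta_a,\sigma_a)$ does not enter $(K_0,K_S)$. Therefore
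$$\big(t_a,\eta_a,\sigma_a,\varphi_r(X(a,b))\big)$$
is uniform on $\mathcal C$ given $(K_0,K_S,\Gamma,M)$. Each component of $C$ is the corresponding entry of this tuple, plus a function of the earlier entries and the conditioning variables. Thus $C$ is uniform too.

*No-write rule.* Let $S=A\cup B$, with $|S|\le k$. Condition on the tags of $S$ being distinct, at a cost of at most $k^2/(2q)$.

Fix $(r,\tau,\gamma)$ and all tags and masks. The vectors $(\boldsymbol\delta_v)_{v\in S}$ are independent and uniform because $\Gamma$ is random. Given also $\Gamma$, the polynomials $(\kappa_v)_{v\in S}$ are independent and uniform because $X$ is random. Given also $X$, the polynomials $(Y_v)_{v\in S}$ are independent and uniform because $G$ is random. Since $G$ has degree bound $k$ in $t$ and $X$ has degree bound $k$ in $y$, we obtain:

1. $K_S$ is independent of $(\tau,\gamma)$.
2. $r$ is independent of $(K_S,\tau,\gamma,\Gamma,X)$.
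3. If $t$ is not a tag of $S$, then $G(t,u)$ is uniform given $(K_S,r,\tau,\gamma)$.
4. If $\beta\notin S$, then $X(a,\beta)$ is uniform given $(K_S,\tau,\gamma)$.

Let $(t,u,p,z)$ be the leaker's ciphertext, a function of $K_A$. Given $K_A$, the other tags of $S$ are uniform distinct elements outside the tags of $A$. So $t$ is one of them with probability at most $(|S|-|A|)/(q-|A|)\le k/q$. We call this outcome *bad*.

If $t$ is not a tag of $S$, then $w$ is uniform by fact 3. Without changing the law of $(K_B,r,w)$, we may write $w=\varphi_r(Z)$ for a fresh uniform $Z$, and take $D=0$.

Otherwise $t=t_a$ for some $a\in A$, and we take $Z$ and $D$ from (2). There are three cases.

- *$\beta\notin S$.* Then $Z$ is uniform by fact 4.
- *$\beta=b\in S$ and $\tilde\pi\ne\pi_{ab}$.* Both polynomials are determined by $K_A$. By fact 1, they agree at $\tau$ with probability at most $m/(q-1)$; we call this outcome bad too. If they disagree at $\tau$, then $Z$ is uniform given $(K_S,\tau)$, by (3).
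- *$\beta=b\in S$ and $\tilde\pi=\pi_{ab}$.* Then $P_b(\mathbf e_a)=\tilde\pi(0)=1$. Hence $(a,b)\in E$, and so $b\notin B$. By (3), $Z$ is one of the at most $k^2$ variables $\kappa_{b'}(a')$ with $a'\in A$ and $b'\in S\setminus B$. Each of them is uniform given $K_B$.

Let $\mathcal G$ be the event that no bad outcome occurs. The cases in which $Z$ is uniform together contribute at most $q^{-N}$ to $\mathbb P(\mathcal G,\,Z=\zeta\mid K_B)$. The last case contributes at most $k^2q^{-N}$, by a union bound. By fact 2, Lemma 4 applies with $V=K_B$ and $c=k^2+1$. The total distance is at most
$$\frac{k^2}{2q}+\frac kq+\frac m{q-1}+\frac12\sqrt{\frac{k^2+2}{q^3}}\le\frac{3k^2+2m}{q}.\qquad∎$$

## IV. Our Final Scheme for Arbitrary Writing Coalitions

Raising the degree of $G$ in $t$ costs the parties nothing. Two other steps of the preceding proof fail for large coalitions: the polynomials $\kappa_v$ are no longer independent, and the directions $\boldsymbol\delta_v$ no longer hide $\tau$. We repair the first with a lookup on parallel curves, and the second by giving each sender an independent line.

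*Lookup on Parallel Curves.* Define
$$\mathcal I=\{0,k\}\cup\{2^j,\ k-2^j:\ j\ge0,\ 2^j<k\},\qquad\text{so that } |\mathcal I|\le2m+2.$$
Every integer $0\le i\le2km$ is a sum of exactly $2m$ elements of $\mathcal I$, with repetition. For $i\le km$, use at most $m$ copies of $k$, at most $m$ powers of two for the remainder, and zeros. For $i>km$, represent $2km-i$ and replace each summand $\iota$ by $k-\iota$.

Fix one representation of each $i$. In variables $\mathbf f=(f_\iota)_{\iota\in\mathcal I}$, let $\mu_i(\mathbf f)$ be the product of $f_\iota$ over the $2m$ summands $\iota$ of $i$.

Let $\Lambda(x)$ and $\Gamma(x)$ be random polynomials of degree at most $k$, with coefficients in $\mathbb F^{\mathcal I}$ and $\mathbb F^m$ respectively. Let $T_0,\dots,T_{2km}$ be random multilinear polynomials in $m$ variables $\mathbf g$, with coefficients in $\mathbb F^N$. All of these are independent. Put
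$$T(\mathbf f,\mathbf g)=\sum_{i=0}^{2km}\mu_i(\mathbf f)\,T_i(\mathbf g),\qquad Q_v(x)=T\big(\Lambda(x),\ \mathbf e_v+\Gamma(x)\big).$$
Each $Q_v$ has degree at most $3km$. Call $\Lambda$ *spanning* if the polynomials $\mu_i(\Lambda(x))$ form a basis of the polynomials of degree at most $2km$.

**Lemma 6.** *The curve $\Lambda$ is spanning except with probability at most $6km^2/q$. Fix any spanning $\Lambda$, any $\Gamma$, and any $a,b\in[n]$. Then, over the choice of $T$, the value $Q_b(a)$ is uniform and independent of the polynomials $(Q_v)_{v\ne b}$.*

*Proof.* Consider the square matrix of coefficients of the $\mu_i(\Lambda(x))$. Its determinant is a polynomial of degree at most $2m(2km+1)\le6km^2$ in the coefficients of $\Lambda$. It is a nonzero polynomial, because the choice $\Lambda_\iota(x)=x^\iota$ gives $\mu_i(\Lambda(x))=x^i$. A nonzero polynomial of degree $d$ vanishes at a uniform point with probability at most $d/q$ [18]. This proves the first claim.

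The polynomial $\chi_b(\mathbf g-\Gamma(x))$ is multilinear in $\mathbf g$ and has degree at most $km$ in $x$. Since $\Lambda$ is spanning, there are multilinear polynomials $R_i$ over $\mathbb F$ with
$$\chi_b(\mathbf g-\Gamma(x))=\sum_i\mu_i(\Lambda(x))\,R_i(\mathbf g).$$
For $\theta\in\mathbb F^N$, replace every $T_i$ by $T_i+\theta R_i$. This preserves the distribution of $T$ and adds the constant $\theta\chi_b(\mathbf e_v)$ to $Q_v$. It therefore shifts $Q_b(a)$ by $\theta$ and fixes every $Q_v$ with $v\neq b$. ∎

*Checking the Query.* Party $a$ should be able to use $T$ only at the points $(\Lambda(a),\mathbf e_b+\Gamma(a))$ with $(a,b)\in E$. Let $\mathbb V=\mathbb F^m\times\mathbb F^{\mathcal I}\times\mathbb F^m$, with coordinates $(\mathbf h,\mathbf f,\mathbf g)$. List the following polynomials on $\mathbb V$ as $\Phi_1,\dots,\Phi_J$:
$$1-\sum_{(a,b)\in E}\chi_a(\mathbf h)\chi_b(\mathbf g),\qquad g_i(g_i-1)\ \ (i\in[m]),\qquad f_\iota\ \ (\iota\in\mathcal I).$$
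Let $d_j$ be the corresponding degree bound, namely $2m$, $2$, or $1$. Then $\sum_jd_j\le6m+2$. For every party $a$,
$$\Phi_j(\mathbf e_a,\mathbf f,\mathbf g)=0\ \text{ for all } j\iff\mathbf f=\mathbf 0\ \text{ and }\ \mathbf g=\mathbf e_b\ \text{ for some } (a,b)\in E.\tag{4}$$

*The Scheme.* We first describe its core.

- **Key generation:** Sample the following independently and uniformly:
  - $r\in\mathbb F^N\setminus\{0\}$, $\tau\in\mathbb F\setminus\{0\}$, and $\gamma_1,\dots,\gamma_J\in\mathbb F^N$;
  - $\Lambda$, $\Gamma$, and $T$ as above;
  - $G(t,u)$, with coefficients in $\mathbb F^L$, degree at most $n$ in $t$, and degree at most $k$ in $u$;
  - $X(x,y)$, with coefficients in $\mathbb F^N$, degree at most $3km$ in $x$, and degree at most $k$ in $y$;
  - $U(t)$, with coefficients in $\mathbb V$ and degree at most $n$;
  - for each party $v$, elements $t_v,\eta_v\in\mathbb F$ and $\sigma_{v,j}\in\mathcal P_{d_j}$ for $j\in[J]$.

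  Set $K_0=(r,\tau,(\gamma_j)_j,G,U,T)$ and $K_v=(t_v,\eta_v,(\sigma_{v,j})_j,\mathbf o_v,\boldsymbol\delta_v,Y_v,\kappa_v)$, where
$$\begin{aligned}
\mathbf o_v&=(\mathbf e_v,-\Lambda(v),-\Gamma(v)),\qquad \boldsymbol\delta_v=(U(t_v)-\mathbf o_v)/\tau,\\
Y_v(y)&=\varphi_r\Big(X(v,y)-\sum_j\sigma_{v,j}(\tau)\gamma_j\Big)-G(t_v,y+\eta_v),\\
\kappa_v(x)&=X(x,v)+Q_v(x).
\end{aligned}$$

- **Encryption:** Party $a$ computes $\pi_j(s)=\Phi_j\big((\mathbf e_a,\mathbf 0,\mathbf e_b)+s\boldsymbol\delta_a\big)$, which lies in $\mathcal P_{d_j}$ by (4). It sends
$$C=\big(t_a,\ b+\eta_a,\ \Lambda(a),\ \mathbf e_b+\Gamma(a),\ (\pi_j+\sigma_{a,j})_j,\ M+Y_a(b)\big).$$
The ciphertext space is $\mathcal C=\mathbb F^2\times\mathbb F^{\mathcal I}\times\mathbb F^m\times\prod_j\mathcal P_{d_j}\times\mathbb F^L$.

- **Sanitization:** On input $(t,u,\mathbf f,\mathbf g,(p_j)_j,z)$, put $\boldsymbol\rho=U(t)+(\mathbf 0,\mathbf f,\mathbf g)$. Output $(r,w)$, where
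$$w=z+G(t,u)+\varphi_r\Big(T(\mathbf f,\mathbf g)+\sum_j\big(p_j(\tau)-\Phi_j(\boldsymbol\rho)\big)\gamma_j\Big).$$

- **Decryption:** Party $b$ outputs $w-\varphi_r(\kappa_b(a))$.

The final scheme adds an *outer mask*, which protects $C$ from large coalitions that exclude the sanitizer. Call everything in a ciphertext after its tag the *body*. The sanitizer also receives an independent random polynomial $W(t)$ of degree at most $n$, with coefficients in the space of bodies. Party $v$ also receives $W(t_v)$. The sender adds $W(t_a)$ to the body, and the sanitizer begins by subtracting $W(t)$.

*Efficiency.* The key of party $v$ consists of $\kappa_v$, which has $(3km+1)(L+3)$ symbols, $Y_v$, which has $(k+1)L$ symbols, and $O(L+m)$ further symbols. The sanitizer key has the same order of size as $T$, which has $(2km+1)2^m(L+3)$ symbols. All algorithms run in time polynomial in $n$, $L$, and $\log q$.

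*Security.* The following is our main result.

**Theorem 7.** *Let $E$ be any policy on $n$ parties, readable by $\mathsf{Enc}$ and $\mathsf{San}$, and let*
$$\epsilon=(2n^2+10km^2)/q.$$
*The final scheme is correct on $\mathcal M=\mathbb F^L$, and it has the following properties.*

*(a) It satisfies the $k$-resilient no-read rule.*

*(b) It satisfies the no-write rule with distance parameter $\epsilon$, for coalitions of every size.*

*(c) For every edge $(a,b)$ and every message, $\mathrm{SD}\big(p_{C,K_{[n]\setminus\{a\}}},\ \mathrm{Unif}(\mathcal C)\times p_{K_{[n]\setminus\{a\}}}\big)\le\epsilon$.*

*Party keys have $O(kL\log n)$ symbols and the sanitizer key has $O(nkL\log n)$ symbols. The ciphertext has at most $L+9m+6$ symbols and the sanitized ciphertext has $2L+3$. Key generation does not depend on $E$.*

*Proof.* The lengths follow from the construction. Key generation uses the degree bounds $d_j$ but not the polynomials $\Phi_j$, so it does not depend on $E$.

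For fixed $W$, the outer mask is a bijection of $\mathcal C$, and $W$ is independent of the core keys. It therefore suffices to prove correctness, (a), and (b) for the core scheme. They then hold for the final scheme even if $W$ is public.

Consider any core ciphertext with $t=t_a$. Put
$$\beta=u-\eta_a,\qquad\boldsymbol\xi=\mathbf o_a+(\mathbf 0,\mathbf f,\mathbf g),\qquad\Delta_j(s)=p_j(s)-\sigma_{a,j}(s)-\Phi_j(\boldsymbol\xi+s\boldsymbol\delta_a).$$
Since $\boldsymbol\rho=\boldsymbol\xi+\tau\boldsymbol\delta_a$, we have
$$w=\underbrace{z-Y_a(\beta)}_{D}+\varphi_r\Big(\underbrace{X(a,\beta)+T(\mathbf f,\mathbf g)+\textstyle\sum_j\Delta_j(\tau)\gamma_j}_{Z}\Big).\tag{5}$$
For an honest ciphertext, $\beta=b$, $\boldsymbol\xi=(\mathbf e_a,\mathbf 0,\mathbf e_b)$, and every $\Delta_j$ is zero. Then $D=M$ and $Z=X(a,b)+Q_b(a)=\kappa_b(a)$, which proves correctness.

*Part (a).* Fix $S$ as in Definition 2. Let $\omega(x)=\prod_{v\in S}(x-v)$, and let $(\lambda_v)_{v\in S}$ be the Lagrange interpolation polynomials of $S$. Fix $K_0$ and all tags and masks. The remaining randomness $(\Lambda,\Gamma,X)$ is uniform.

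For $\theta_1\in\mathbb F^{\mathcal I}$ and $\theta_2\in\mathbb F^m$, let
$$\Lambda^*=\Lambda+\theta_1\omega,\qquad\Gamma^*=\Gamma+\theta_2\omega.$$
Define $Q_v^*$ from these curves and the same $T$, and set
$$X^*(x,y)=X(x,y)+\sum_{v\in S}\lambda_v(y)\big(Q_v(x)-Q_v^*(x)\big).$$
The map $(\Lambda,\Gamma,X)\mapsto(\Lambda^*,\Gamma^*,X^*)$ respects the degree bounds. It is a bijection, because it translates the curves and then translates $X$ by a function of the curves.

This map preserves $K_S$. The old and new curves agree on $S$, so $\mathbf o_v$ and $\boldsymbol\delta_v$ are unchanged for $v\in S$. For the same reason, every difference $Q_{v'}-Q_{v'}^*$ vanishes on $S$, so $X(v,\cdot)$ and $Y_v$ are unchanged for $v\in S$. Finally, $X^*(x,v)+Q_v^*(x)=\kappa_v(x)$ for $v\in S$.

The map shifts $(\Lambda(a),\Gamma(a))$ by $\omega(a)(\theta_1,\theta_2)$, which can be any vector. Adding $\theta_3\omega(x)\omega(y)$ to $X$ then shifts $X(a,b)$ arbitrarily, without changing $K_S$ or the curves. Moreover, the tag and masks of $a$ do not enter $(K_0,K_S)$. It follows that
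$$\big(t_a,\ \eta_a,\ \Lambda(a),\ \Gamma(a),\ (\sigma_{a,j})_j,\ \varphi_r(X(a,b))\big)$$
is uniform on $\mathcal C$ given $(K_0,K_S,M)$. Each component of $C$ is the corresponding entry of this tuple, plus a function of $K_0$, $M$, and the earlier entries. Hence $C$ is uniform.

*Part (b).* Condition on all $n$ tags being distinct and on $\Lambda$ being spanning. By Lemma 6, this costs at most $n^2/(2q)+6km^2/q$.

Given all the randomness except $G$ and $U$, the pairs $(\boldsymbol\delta_v,Y_v)$, $v\in[n]$, are independent and uniform. The other components of the party keys do not involve $r$, $\tau$, or the $\gamma_j$. Consequently,
$$r,\quad\tau,\quad\gamma_1,\ \dots,\ \gamma_J,\quad(K_{[n]},X,T,\Lambda,\Gamma)\quad\text{are mutually independent.}\tag{6}$$

Let the leaker's ciphertext be a function of $K_A$. Its tag $t$ belongs to a party outside $A$ with probability at most $(n-|A|)/(q-|A|)\le n/q$. We call this outcome bad.

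If $t$ is nobody's tag, then $G(t,u)$ is uniform given $K_{[n]}$ and all the randomness other than $G$, because the degree bound in $t$ is $n$. As before, we may write $w=\varphi_r(Z)$ for a fresh uniform $Z$, and take $D=0$.

Otherwise $t=t_a$ for some $a\in A$, and we take $Z$ and $D$ from (5). The polynomials $\Delta_j$ are determined by $K_A$. There are two cases.

- *Some $\Delta_j$ is nonzero.* Take the first such $j$. By (6), $\Delta_j(\tau)=0$ with probability at most $2m/(q-1)$; we call this outcome bad too. If $\Delta_j(\tau)\ne0$, then $\gamma_j$ makes $Z$ uniform given $(K_{[n]},\tau)$.
- *Every $\Delta_j$ is zero.* Setting $s=0$ gives $\Phi_j(\boldsymbol\xi)=0$ for all $j$. By (4), $\mathbf f=\Lambda(a)$ and $\mathbf g=\mathbf e_b+\Gamma(a)$ for some $(a,b)\in E$. Thus $b\notin B$ and $Z=X(a,\beta)+Q_b(a)$.

In the second case, $Z$ is one of the at most $n^2q$ variables
$$X(a',\beta')+Q_{b'}(a'),\qquad a'\in A,\ \beta'\in\mathbb F,\ b'\in[n]\setminus B.$$
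The keys $K_B$ involve $T$ only through $(Q_v)_{v\in B}$. Fixing all the randomness except $T$ and applying Lemma 6, we see that each of these variables is uniform given $K_B$.

Let $\mathcal G$ be the event that no bad outcome occurs. Summing over the cases, with a union bound in the last one, gives
$$\mathbb P(\mathcal G,\,Z=\zeta\mid K_B)\le(1+n^2q)\,q^{-N}.$$
By (6), $r$ is independent of $(K_B,Z,D,\mathbf 1_{\mathcal G})$, so Lemma 4 applies. The total distance is at most
$$\frac{n^2}{2q}+\frac{6km^2}{q}+\frac nq+\frac{2m}{q-1}+\frac12\sqrt{\frac{n^2q+2}{q^3}}\le\frac{2n^2+10km^2}{q}.$$

*Part (c).* The tag $t_a$ is uniform and independent of $K_{[n]\setminus\{a\}}$. It differs from all other tags except with probability less than $n/q$. When it does, $W(t_a)$ is uniform given the core keys and the values $W(t_v)$, $v\ne a$, so the masked body is uniform. The distance is therefore at most $n/q\le\epsilon$. ∎

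For a message of $\ell$ bits and a target error $\epsilon$, take $\log q=O(\log(n/\epsilon))$ and $L=\lceil\ell/\log q\rceil$. Party keys then have
$$O\big(k\log n\cdot(\ell+\log(n/\epsilon))\big)$$
bits, for every policy.

## V. Lower Bounds

The next theorem shows how much room remains. Part (a) adapts the key predistribution bound of Blundo et al. [7].

**Theorem 8.** *Consider a correct scheme with $\ell=\log|\mathcal M|\ge1$.*

*(a) Under the $k$-resilient no-read rule, a party $v$ adjacent to $d$ other parties has $H(K_v)\ge\min\{d,k+1\}\,\ell$.*

*(b) For the Bell–LaPadula policy $E=\{(a,b):a<b\}$, the $k'$-bounded no-write rule implies $H(K_0)\ge\min\{k',n-1\}\big((1-\epsilon)\ell-1\big)$.*

*(c) Suppose that the same $\mathsf{Enc}$, $\mathsf{San}$, and $\mathsf{Dec}$, none of which reads $E$, and the same distribution of $K_0$ serve all policies. If the $2$-bounded no-write rule holds with $\epsilon\le1/4$, then party keys need $\Omega(n)$ bits in the worst case.*

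*Proof.* Let $M$ be uniform. Suppose $K'$, $K''$, and $V$ are collections of keys, $C'$ is generated from $(M,K',V)$ and fresh randomness, and $(C',K'',V)$ determines $M$. Data processing gives
$$I(K';K''\mid V)\ge I(M,C';K''\mid V)\ge I(M;K''\mid C',V)=H(M\mid C',V).\tag{7}$$

*(a)* Take distinct neighbors $v_1,\dots,v_{\min\{d,k+1\}}$ of $v$. Apply (7) to a transmission along an edge joining $v$ and $v_i$. Here $K'$ and $K''$ are the sender's and the receiver's keys, and $V=(K_0,K_{v_1},\dots,K_{v_{i-1}})$. The no-read rule gives $H(M\mid C',V)=\ell$, so $I(K_v;K_{v_i}\mid V)\ge\ell$. Sum over $i$ by the chain rule.

*(b)* For $i\le\min\{k',n-1\}$, let party $i$ encrypt $M$ to party $i+1$. The no-write rule applies to $A=\{i\}$ and $B=[i]$. Hence $(C',K_{[i]})$ can be coupled with a variable independent of $M$ so that they differ with probability at most $\epsilon$. Revealing that variable and the indicator of a difference shows that
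$$I(M;C',K_{[i]})\le1+\epsilon\ell.$$
Now (7), with $K'=K_0$, $K''=K_{i+1}$, and $V=K_{[i]}$, gives $I(K_0;K_{i+1}\mid K_{[i]})\ge(1-\epsilon)\ell-1$. Sum over $i$.

*(c)* Choose $E$ uniformly among all policies. Given the keys, test a pair $(a,b)$ by encrypting, sanitizing, and decrypting a uniform message, using a fixed ciphertext if encryption fails. Declare an edge if the message is recovered.

An edge always passes. By the no-write rule with $A=\{a\}$ and $B=\{b\}$, a non-edge passes with probability at most $2^{-\ell}+\epsilon\le3/4$. Each of the $n(n-1)$ independent bits of $E$ is thus predicted with error at most $3/8$. Writing $h$ for the binary entropy function, Fano's inequality gives
$$n(n-1)\big(1-h(3/8)\big)\le I(E;K_0,K_{[n]})=I(E;K_{[n]}\mid K_0)\le\sum_{v\in[n]}H(K_v).$$
Some party key therefore has entropy $\Omega(n)$. ∎

Under the Bell–LaPadula policy, every party has $n-1$ neighbors. By part (a), the party keys in Theorems 5 and 7 are within a factor $O(\log n)$ of optimal for their message space. The same part shows that resisting the sanitizer together with all other parties requires keys of $(n-1)\ell$ bits. By part (b), the unrestricted no-write rule forces the sanitizer key to grow linearly in $n$, as it does in Theorem 7.

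## VI. Concluding Remarks

Unconditionally secure ACE does not need a key for each permitted pair. For any public policy, user keys of $O(k\log n)$ symbols per message symbol prevent every coalition of parties from writing illegitimately. The parameter $k$ limits only collusion with the sanitizer, and linear dependence on it is necessary.

Our two schemes are incomparable. The first hides the policy from the sanitizer but bounds the writing coalition. The second tolerates every writing coalition but lets the sanitizer read the policy. We do not know whether both properties are possible with polylogarithmic user keys. It also remains to close the logarithmic gap in the user key length, and to find how these keys should grow when they must support many transmissions.

## References

[1] C. T. Li and S. S. M. Chow, "Unconditionally secure access control encryption," in *IEEE ISIT*, 2023, pp. 648–653. arXiv:2305.07593.

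[2] I. Damgård, H. Haagh, and C. Orlandi, "Access control encryption: Enforcing information flow with cryptography," in *TCC 2016-B*. arXiv:1602.03642.

[3] D. E. Bell and L. J. LaPadula, "Secure computer systems: Mathematical foundations," MITRE technical report, 1973.

[4] S. Kim and D. J. Wu, "Access control encryption for general policies from standard assumptions," in *ASIACRYPT*, 2017.

[5] X. Wang and S. S. M. Chow, "Cross-domain access control encryption: Arbitrary-policy, constant-size, efficient," in *IEEE S&P*, 2021.

[6] R. Blom, "An optimal class of symmetric key generation systems," in *EUROCRYPT*, 1984.

[7] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung, "Perfectly-secure key distribution for dynamic conferences," in *CRYPTO*, 1992.

[8] R. Raz, "Quantum information and the PCP theorem," in *FOCS*, 2005. arXiv:quant-ph/0504075.

[9] A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler, and S. Venkatasubramanian, "Verifiable stream computation and Arthur–Merlin communication," in *CCC*, 2015.

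[10] S. Dittmer, Y. Ishai, and R. Ostrovsky, "Line-point zero knowledge and its applications," in *ITC*, 2021.

[11] K. Yang, P. Sarkar, C. Weng, and X. Wang, "QuickSilver: Efficient and affordable zero-knowledge proofs for circuits and polynomials over any field," in *ACM CCS*, 2021.

[12] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," in *STACS*, 1990.

[13] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *STOC*, 1989.

[14] D. Hofheinz and D. Unruh, "Towards key-dependent message security in the standard model," in *EUROCRYPT*, 2008.

[15] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[16] T. Liu, V. Vaikuntanathan, and H. Wee, "Conditional disclosure of secrets via non-linear reconstruction," in *CRYPTO*, 2017.

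[17] "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483, 2026.

[18] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.
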